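\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,mathtools,enumerate,fullpage,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Airy}{\mathcal{A}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\GL}{\Gamma_{\mathrm{L}}}
\newcommand{\GR}{\Gamma_{\mathrm{R}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\epsilon}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\title{On the local observables and the It\^o formula of the KPZ fixed point}
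\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the KPZ fixed point $\cH$ with an upper semicontinuous initial condition that grows at most linearly. Take a smooth function, with derivatives of polynomial growth, of finitely many rescaled spatial increments of $\cH$ at distance $\ep$, and multiply it by a smooth function of the height. We expand this observable, as a distribution in space and time, through the order $\ep^{5/4}$. The terms of orders $1$, $\ep^{1/2}$ and $\ep$ are explicit. They involve only functions of the height and their first derivatives in space and time. The rescaled remainder converges to a multiple of a white noise which is independent of the directed landscape. For the squared symmetric difference quotient we show that the noise does not vanish, and we obtain an It\^o formula with a third order correction,
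$\partial_t\Phi(\cH)=\frac14\Phi'(\cH):\!(\partial_x\cH)^2\!:+\frac1{12}\Phi'''(\cH)$.
The proof starts by merging the points in the contour integral form of the equal-time multipoint distribution.
\end{abstract}

\section{Introduction}

The KPZ fixed point, constructed in \cite{MQR21}, is the conjectured scaling limit of all growth models in the $(1+1)$-dimensional Kardar-Parisi-Zhang universality class. By \cite{NQR20} it can be written in terms of the directed landscape $\cL$ of \cite{DOV22} as
\begin{equation}
\cH(x,t)=\sup_{y\in\R}\big(f(y)+\cL(y,0;x,t)\big),\qquad x\in\R,\ t>0.
\end{equation}
In this paper an \emph{initial condition} is an upper semicontinuous function $f:\R\to[-\infty,\infty)$, not identically $-\infty$, with $f(y)\le C(1+|y|)$ for some $C$. For the narrow wedge, $\cH(x,1)$ is the parabolic Airy process $\Airy_2(x)-x^2$ of \cite{PS02}.

Let $B$ denote a two-sided Brownian motion with $B(0)=0$ and $\E B(y)^2=2|y|$. At a fixed time, $\cH$ looks locally like $B$ \cite{Hag08,CH14,MQR21,SV21}. This determines the leading order of any function of the small increments of $\cH$, and that order contains no information on the dynamics. The purpose of this paper is to find the following orders, down to the one at which Gaussian noise appears.

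\begin{defn}
A \emph{local observable} consists of points $y_1<\cdots<y_m$ in $[-1,1]$, where $m\ge2$ and one of the points is $0$, and a smooth function $G:\R^{m-1}\to\R$ which has polynomial growth together with all its derivatives. We set
\begin{equation}
G_\ep(x,t)=G\Big(\Big(\frac{\cH(x+\ep y_i,t)-\cH(x,t)}{\sqrt\ep}\Big)_{i:\,y_i\ne0}\Big),\qquad
g(\theta,\mu)=\E\, G\Big(\big(B(y_i)+\theta y_i-\mu|y_i|\big)_{i:\,y_i\ne0}\Big),
\end{equation}
and denote by $g_{jk}$ the coefficient of $\theta^j\mu^k$ in the Taylor expansion of $g$ at the origin.
\end{defn}

For a smooth function $\Phi$, define three random distributions on $\R\times(0,\infty)$,
\begin{equation}
\cO_0[\Phi]=\Phi'(\cH),\qquad \cO_1[\Phi]=\partial_x\Phi(\cH),\qquad \cO_2[\Phi]=4\partial_t\Phi(\cH)-\tfrac13\Phi'''(\cH).
\end{equation}

\begin{thm}
\label{thm:main}
For every local observable $G$ there is a constant $\sigma_G\ge0$ with the following property. Let $f$ be an initial condition and $\Phi\in C^\infty(\R)$, and define the distribution $\xi_\ep$ by
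\begin{equation}
\label{eq:main}
\Phi'(\cH)\,G_\ep=\sum_{j+k\le2}\ep^{(j+k)/2}\,g_{jk}\,\cO_j[\Phi^{(k)}]+\ep^{5/4}\xi_\ep .
\end{equation}
Then for every $\varphi\in C_c^\infty(\R\times(0,\infty))$ we have, in distribution as $\ep\to0$,
\begin{equation}
\label{eq:clt}
\big(\cL,\ \xi_\ep(\varphi)\big)\longrightarrow\Big(\cL,\ \sigma_G\int\varphi\,\Phi'(\cH)\,\rd\xi\Big),
\end{equation}
where $\xi$ is a standard space-time white noise independent of $\cL$.
\end{thm}

When $\Phi(h)=h$, the expansion reads
\begin{equation}
\label{eq:BG}
G_\ep=g_{00}+\ep^{1/2}g_{10}\,\partial_x\cH+4\ep\, g_{20}\,\partial_t\cH+\ep^{5/4}\xi_\ep .
\end{equation}
Thus, above the order $\ep^{5/4}$, the infinitely many local observables produce only two random fields, $\partial_x\cH$ and $\partial_t\cH$. The time derivative appears although $G_\ep$ is computed from a single time slice.

The constant $\sigma_G$ may vanish, for instance when $G$ is linear. We prove that it is positive only for the Wick square
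\begin{equation}
Q_\ep(x,t)=\frac14\left[\Big(\frac{\cH(x+\ep/2,t)-\cH(x-\ep/2,t)}{\ep}\Big)^2-\frac2\ep\right].
\end{equation}

\begin{thm}[It\^o formula]
\label{thm:ito}
Let $f$ be an initial condition and $\Phi\in C^\infty(\R)$. Then
\begin{equation}
\label{eq:ito}
\partial_t\Phi(\cH)=\lim_{\ep\to0}\Phi'(\cH)\,Q_\ep+\frac1{12}\Phi'''(\cH).
\end{equation}
Here both sides are tested against any $\varphi\in C_c^\infty(\R\times(0,\infty))$, and the limit holds in probability, and almost surely along $\ep=2^{-j}$. Moreover, there is a universal constant $\sigma>0$ such that, in the sense of \eqref{eq:clt},
\begin{equation}
\label{eq:ito_error}
\ep^{-1/4}\Big(\Phi'(\cH)\,Q_\ep+\frac1{12}\Phi'''(\cH)-\partial_t\Phi(\cH)\Big)\longrightarrow\sigma\,\Phi'(\cH)\,\xi .
\end{equation}
\end{thm}

The positivity of $\sigma$ comes from an effective viscosity at the scale $\ep$. It equals $\nu\sqrt\ep$ with
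\begin{equation}
\nu=\frac{4\sqrt2}{15\sqrt\pi},
\end{equation}
see Proposition \ref{prop:expansion}(ii). For the narrow wedge, where $\E\cH(x,t)=t^{1/3}\E\Airy_2(0)-x^2/t$, that proposition gives
\begin{equation}
\Var\big(\Airy_2(\ep)-\Airy_2(0)\big)=2\ep+\frac43\,\E[\Airy_2(0)]\,\ep^2+\frac{32\sqrt2}{15\sqrt\pi}\,\ep^{5/2}+O(\ep^3).
\end{equation}

\bigskip

We now discuss related work. For $\Phi(h)=h$, the identity \eqref{eq:ito} is the integrated inviscid Burgers equation. Whether weak solutions can have a meaning here was asked in \cite[Section 1]{MQR21}. The closest work to ours is \cite{Gen26}, which studies the generator of the KPZ fixed point. Its Section 5 gives a weak Burgers formulation for the stationary slope, tested against functions of the past, and a condition that singles out the law of this slope. Our subject is what lies beyond the Burgers equation: the expansion of all local observables, the failure of the chain rule, and the Gaussian remainder.

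The expansion \eqref{eq:BG} has the form of the second order Boltzmann-Gibbs principle of \cite{GJ14}, see also \cite{HQ18}. Those works concern the weakly asymmetric regime, where a symmetric part of the dynamics is available as a tool. The dichotomy between explicit terms and white noise is familiar from Gaussian fields \cite{BM83}. It\^o formulas with a renormalized squared gradient, or with a third order term, were found for other processes in \cite{Zam06} and \cite{ER03} respectively. The idea of finding anomalies in Burgers turbulence by merging points goes back to \cite{Pol95}. Finally, \cite{HP24} proved that the directed landscape is a black noise, and deduced that the noise of a prelimiting model becomes independent of the landscape in the limit. In \eqref{eq:ito_error} an independent white noise is produced from $\cH$ itself. We use their theorem to prove the independence.

\bigskip

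Our starting point is the paper of Liu and Ortiz \cite{LO25}. The multi-time formulas of \cite{JR21,Liu22} contain auxiliary contour integrals. It is shown in \cite{LO25} that, at equal times, the formula of \cite{Liu22} collapses to one Fredholm determinant, which can be written on a space that does not depend on the number of points. The equal-time reduction was extended to compactly supported initial conditions in \cite{LL25}. In this form one can let the points merge. They are then described by a single entire function of two contour variables $u$ and $v$. The derivatives in height, space and time correspond to $u-v$, $u^2-v^2$ and $u^3-v^3$, and together they account for all Taylor coefficients of that function up to degree two. The constant $1/12$ in \eqref{eq:ito} comes from the identity
\[
\tfrac13(u^2+uv+v^2)=\tfrac14(u+v)^2+\tfrac1{12}(u-v)^2 .
\]
It is also the dispersion coefficient in the KP equation of \cite{QR22}. This computation gives \eqref{eq:main} in expectation. We make it uniform in the initial condition, so that the Markov property turns it into a statement about the random fields. No multi-time formula is needed.

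Section \ref{sec:expansion} contains the expansion in expectation. In Section \ref{sec:stationary} we prove Theorem \ref{thm:main} for the Brownian initial condition. In Section \ref{sec:proofs} we pass to general initial conditions and prove Theorem \ref{thm:ito}.

\section{Short distance expansion of the multipoint distribution}
\label{sec:expansion}

We state the expansion in Section \ref{sec:statement}. We derive a contour integral formula with uniform bounds in Section \ref{sec:contour}, and prove the expansion in Section \ref{sec:proof_expansion}. Throughout the paper, $C$ and $c$ are positive constants that may depend on $G$ and on the order of the norms involved.

We use the following facts from \cite[Sections 9 and 10]{DOV22}.
\begin{enumerate}
\item[(L1)] $\cL$ is continuous, has independent increments in time, satisfies the metric composition law, and is invariant under translations and the $1:2:3$ scaling. For $y\le y'$, the function $x\mapsto\cL(y',0;x,t)-\cL(y,0;x,t)$ is nondecreasing.
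\item[(L2)] For each $T$ there is a random variable $\mathfrak c$ with $\prob(\mathfrak c>r)\le C_Te^{-c_Tr^{3/2}}$ such that, for all $x,y$ and $0<t\le T$, we have $|\cL(y,0;x,t)+(x-y)^2/t|\le\mathfrak c\log^2(2+|x|+|y|)$.
\item[(L3)] $\prob(|\Airy_2(\ep)-\Airy_2(0)|>r\sqrt\ep)\le Ce^{-cr^2}$ for $0<\ep\le1$.
\end{enumerate}

\subsection{Statement of the expansion}
\label{sec:statement}

In this section $f$ is finite and continuous on $[-n,n]$ for some $n\ge0$, and equals $-\infty$ elsewhere. Set $\Lambda=2+n+\max_{[-n,n]}|f|$. The constants do not depend on $f$. We write $s=\sqrt\ep$ and let $(s,x,t)$ range over $\cK=[0,1]\times[-1,1]\times[1,2]$. For a function $\rho(a;s,x,t)$ on $\R\times\cK$, define
\[
\|\rho\|_{(k)}=\max_{|\beta|\le k}\ \sup_{\R\times\cK}\,(1+|a|)^k|\partial^\beta\rho|,
\]
where the derivatives are taken in all four variables. The Gagliardo-Nirenberg inequality on unit cubes gives
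\begin{equation}
\label{eq:interpolation}
\|\rho\|_{(k)}\le C\,\|\rho\|_{L^1(\R\times\cK)}^{1/2}\,\|\rho\|_{(2k+4)}^{1/2}.
\end{equation}
Fix a smooth function $\vartheta(a)$ which equals $0$ for $a\le0$ and $1$ for $a\ge1$. Let $F(a;x,t)=\prob(\cH(x,t)\le a)$ and $\fm(x,t)=\E\cH(x,t)$, and set
\begin{equation}
\rho_0=\partial_aF,\qquad\rho_1=-\partial_xF,\qquad\rho_2=-4\partial_tF-\tfrac13\partial_a^3F .
\end{equation}

\begin{prop}
\label{prop:expansion}
For each local observable $G$ there is a smooth function $\rho_G$ on $\R\times\cK$ such that $\E[h(\cH(x,t))G_{s^2}(x,t)]=\int h(a)\rho_G\,\rd a$ for $s>0$ and bounded $h$. For every $k$,
\begin{equation}
\label{eq:poly_bound}
\|F-\vartheta\|_{(k)}+\|\rho_G\|_{(k)}\le C\Lambda^C.
\end{equation}
Moreover, we have the following Taylor expansions at $s=0$.
\begin{enumerate}[(i)]
\item $\displaystyle\rho_G=\sum_{j+k\le2}s^{j+k}g_{jk}(-\partial_a)^k\rho_j+O(s^3)$.
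\item If the points are $0,1$ and $G(z)=z^2/4$, then $\displaystyle\int\rho_G\,\rd a=\frac12+s^2\partial_t\fm-s^3\nu\,\partial_x^2\fm+O(s^4)$.
\end{enumerate}
\end{prop}

If the derivatives of $\Phi$ are bounded, then integration by parts gives
\begin{equation}
\label{eq:mean_O}
\int\Phi'(a)(-\partial_a)^k\rho_j\,\rd a=\E\,\cO_j[\Phi^{(k)}].
\end{equation}
So part (i) is the expectation of \eqref{eq:main}.

\subsection{Contour integral formula for merging points}
\label{sec:contour}

Let $\GL=\{-1+re^{\pm2\pi\ri/3}:r\ge0\}$ and $\GR=\{1+re^{\pm\pi\ri/3}:r\ge0\}$. Both contours are oriented upwards and carry the measure $\rd w/2\pi\ri$. With $N_f=\max_{[-n,n]}(f-B)$, define for $\mathrm{Re}\,u<\mathrm{Re}\,v$
\begin{equation}
\label{eq:chi}
\chi_f(v,u)=\frac{e^{-n(u^2+v^2)}}{v-u}\,\E\exp\big((N_f+B(-n))v-(N_f+B(n))u\big).
\end{equation}
The path $\zeta+B$ hits the hypograph of $f$ exactly when $\zeta\le N_f$. Hence $\chi_f(v,u)$ is $e^{-n(u^2+v^2)}$ times the integral of $e^{zv-z'u}$ against the kernel of Brownian paths from $(-n,z)$ to $(n,z')$ that hit the hypograph. It is the characteristic function of \cite{LL25}.

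We write the Airy functions in the extended kernel formula of \cite[Sections 4.1 and 4.2]{MQR21} as contour integrals. For $x_1<\cdots<x_m$ the formula becomes
\begin{equation}
\label{eq:MQR}
\prob\Big(\bigcap_{i=1}^m\{\cH(x_i,t)\le a_i\}\Big)=\det(\rI+\mathbf B-\mathbf A)_{\bigoplus_iL^2(a_i,\infty)},
\end{equation}
where $\mathbf B(i,z;j,z')=\one_{i<j}\,e^{(x_j-x_i)\partial^2}(z,z')$ and
\[
\mathbf A(i,z;j,z')=\int_{\GR}\frac{\rd v}{2\pi\ri}\int_{\GL}\frac{\rd u}{2\pi\ri}\,\chi_f(v,u)\,\frac{e^{-\frac t3u^3+x_ju^2+z'u}}{e^{-\frac t3v^3+x_iv^2+zv}} .
\]

For $u\in\GL$, $v\in\GR$ and a function $q(u,v)$, define
\begin{equation}
\begin{gathered}
\mathbf X(v,u)=e^{\frac16(v^3-u^3)}\chi_f(v,u),\qquad
\mathbf Y_q(u,v)=e^{-(\frac t3-\frac16)(u^3-v^3)+x(u^2-v^2)+a(u-v)}q(u,v),\\
D(q)=\det(\rI-\mathbf X\mathbf Y_q)_{L^2(\GR)}.
\end{gathered}
\end{equation}
Let $b=(b_1,\ldots,b_m)$, where the coordinate at the point $y_i=0$ is fixed to be $0$. We regard $b$ as a vector in $\R^{m-1}$. Set $M_b=\max_i(B(y_i)-b_i)\ge0$ and define the entire function
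\begin{equation}
\label{eq:kappa}
\kappa_b(u,v)=\E\Big[e^{y_1u^2+B(y_1)u-y_mv^2-B(y_m)v}\int_0^{M_b}e^{(v-u)r}\,\rd r\Big].
\end{equation}
Finally, let
\[
P_b(a;s,x,t)=\prob\Big(\bigcap_{i=1}^m\{\cH(x+s^2y_i,t)\le a+sb_i\}\Big).
\]

\begin{lm}
\label{lm:formula}
On $\R\times\cK$ we have $\displaystyle P_b=D\Big(\frac1{v-u}+s\,\kappa_b(su,sv)\Big)$.
\end{lm}

The proof is the resummation of \cite[Section 3]{LO25}, read backwards. The result is a version of the path integral formulas of \cite{PS02,BCR15,MQR21}.

\begin{proof}[Proof of Lemma \ref{lm:formula}]
Let $s>0$, $x_i=x+s^2y_i$ and $a_i=a+sb_i$. Write $\mathbf A=\mathbf R\mathbf X\mathbf S$ with
\[
\mathbf R(i,z;v)=e^{(\frac t3-\frac16)v^3-x_iv^2-zv},\qquad\mathbf S(u;j,z)=e^{-(\frac t3-\frac16)u^3+x_ju^2+zu}.
\]
Conjugate by $e^{jz/(2m)}$ on the $j$-th summand. Then $\mathbf R$ and $\mathbf S$ are Hilbert-Schmidt, and $\mathbf B$ is trace class and nilpotent. So \eqref{eq:MQR} equals $\det(\rI-\mathbf X\mathbf S(\rI+\mathbf B)^{-1}\mathbf R)$.

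Expanding $(\rI+\mathbf B)^{-1}$ gives a sum over $i_1<\cdots<i_k$ with signs $(-1)^{k-1}$. Let $Z_i=\zeta+sB(y_i)$, with $\zeta$ distributed according to Lebesgue measure. This is a Markov chain with heat kernel transitions in both directions. Apart from the cubic exponent, the term of $\mathbf S(\rI+\mathbf B)^{-1}\mathbf R$ indexed by $i_1<\cdots<i_k$ is
\[
\int\rd\zeta\ \E\Big[e^{x_{i_1}u^2+Z_{i_1}u}\,e^{-x_{i_k}v^2-Z_{i_k}v}\prod_{l=1}^k\one_{Z_{i_l}>a_{i_l}}\Big].
\]
The first exponential is a backward martingale and the second is a forward martingale. So we may replace $i_1$ by $1$ and $i_k$ by $m$ in the exponents. By inclusion-exclusion, the signed products of indicators add up to the indicator that $Z_i>a_i$ for some $i$, that is, $\zeta>a-sM_b$. Now
\[
\int_{a-sM_b}^\infty e^{\zeta(u-v)}\,\rd\zeta=e^{a(u-v)}\Big(\frac1{v-u}+s\int_0^{M_b}e^{s(v-u)r}\,\rd r\Big),
\]
and the exponential weight in \eqref{eq:kappa} has mean one. This proves the lemma for $s>0$. The case $s=0$ is the same computation with one point.
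\end{proof}

A direct bound on the determinant is useless as $a\to-\infty$, and it grows too fast with $\Lambda$. The next lemma combines such a bound with the fact that the determinant is a probability for real parameters.

\begin{lm}
\label{lm:bounds}
For every $k$, we have $\|P_b-\vartheta\|_{(k)}\le C(\Lambda+|b|)^C$.
\end{lm}

\begin{proof}[Proof of Lemma \ref{lm:bounds}]
Let $v\in\GR$ and let $u$ be within distance $1/2$ of $\GL$. By \eqref{eq:chi} we have $|\chi_f|\le\exp(C\Lambda(1+|u|^2+|v|^2))$, and hence $|\mathbf X(v,u)|\le\exp(C\Lambda^3-c|u|^3-c|v|^3)$. Cut the part of $\GL$ within distance $d\in\mathbb N$ of its vertex into $8d$ segments of length $1/4$. Replace $\mathbf X(v,\cdot)$ on each segment by its Taylor polynomial of degree $d-1$ at the midpoint, and by zero on the rest of $\GL$. The new operator has rank at most $8d^2$. Cauchy's estimate then shows that the $(8d^2+1)$-th singular value of $\mathbf X$ is at most $\exp(C\Lambda^3-d)$.

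Fix $j\in\mathbb Z$ and let $K_j=[j,j+1]\times\cK$. On the complex $1/4$-neighborhood of $K_j$, the operator $\mathbf Y$ of Lemma \ref{lm:formula} is holomorphic, with Hilbert-Schmidt norm at most $\exp(C(1+|b|+|j|)^3)$. The determinant is bounded by the product of $1+\|\mathbf Y\|\varsigma$ over the singular values $\varsigma$ of $\mathbf X$. Therefore $P_b$ extends holomorphically to this neighborhood, and
\[
|P_b|\le e^{N},\qquad N=C(\Lambda+|b|+|j|)^9 .
\]
On the other hand, $f(0)+\cL(0,0;x,t)\le\cH(x,t)\le\max f+\sup_y\cL(y,0;x,t)$. So (L2) gives, on $K_j$ itself,
\[
|P_b-\one_{j\ge0}|\le\omega:=\min\big(1,Ce^{\Lambda+|b|-|j|}\big).
\]

Truncating the Chebyshev series of $P_b-\one_{j\ge0}$ gives polynomials $p_d$, of degree at most $d$ in each variable, which approximate it on $K_j$ within $Ce^{N-cd}$. Choose an integer $d_0\le C(N+\log(1/\omega))$ for which this error is at most $\omega$. Write $P_b-\one_{j\ge0}=p_{d_0}+\sum_{d\ge d_0}(p_{d+1}-p_d)$. By Markov's inequality for polynomials, each derivative of a polynomial of degree $d$ costs a factor $Cd^2$. So the derivatives of order at most $k$ are bounded on $K_j$ by $C\omega d_0^{2k}$. We multiply by $(2+|j|)^k$ and take the supremum over $j$.
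\end{proof}

\subsection{Proof of Proposition \ref{prop:expansion}}
\label{sec:proof_expansion}

For polynomials $p,p'$ in $(u,v)$, denote by $[p]$ and $[p,p']$ the first and second derivatives of $D$ at $q=1/(v-u)$ in these directions. They are functions of $(a,x,t)$. We use the variables
\begin{equation}
\theta=-(u+v),\qquad\mu=v-u .
\end{equation}
Write $\kappa_b=\sum\kappa_{jk}u^jv^k$, and let $\kappa_b^{(d)}$ be its homogeneous part of degree $d$.

\begin{lm}
\label{lm:taylor}
For $j+k\le2$ we have $-[\theta^j\mu^k]=(-\partial_a)^k\rho_j$. Moreover,
\begin{equation}
\label{eq:taylor_P}
P_b=F+\sum_{d=0}^3s^{d+1}[\kappa_b^{(d)}]+s^4(\kappa_{00}\kappa_{11}-\kappa_{10}\kappa_{01})[1,uv]+O(s^5).
\end{equation}
\end{lm}

\begin{proof}[Proof of Lemma \ref{lm:taylor}]
For a monomial $q$ the operator $\mathbf Y_q$ has rank one. Hence the $l$-th derivative of $D$ in the directions $u^{j_1}v^{k_1},\ldots,u^{j_l}v^{k_l}$ is antisymmetric in $j_1,\ldots,j_l$, and also in $k_1,\ldots,k_l$. In Lemma \ref{lm:formula} the monomial $u^jv^k$ comes with the power $s^{j+k+1}$. So the $l$-th derivative first contributes at the order $s^{l^2}$. Together with $[u,v]=-[1,uv]$, this gives \eqref{eq:taylor_P}.

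The derivatives $\partial_a$, $\partial_x$ and $\partial_t$ multiply $q$ by $-\mu$, $\mu\theta$ and $\mu(3\theta^2+\mu^2)/12$ respectively. Therefore
\begin{equation}
\label{eq:rules}
\begin{gathered}
\partial_aF=-[1],\qquad\partial_xF=[\theta],\qquad\partial_tF=\tfrac1{12}[3\theta^2+\mu^2],\\
\partial_a[p]=-[\mu p]-[1,p],\qquad\partial_x[p]=[\mu\theta p]+[\theta,p].
\end{gathered}
\end{equation}
By antisymmetry, $[1,p]=0$ if $p$ is a polynomial in $u$ plus a polynomial in $v$. In particular $\partial_a[p]=-[\mu p]$ when $\deg p\le1$. The first assertion follows.
\end{proof}

\begin{proof}[Proof of \eqref{eq:poly_bound} and part (i)]
First assume that $G$ has compact support. Put $G^\flat=(-1)^{m-1}\big(\prod_i\partial_i\big)G$ and $G^\sharp=\sum_i\partial_iG^\flat$. Both functions have integral zero, and $\int_{b\ge z}G^\flat\,\rd b=G(z)$. Thus
\[
\int G^\flat(b)P_b\,\rd b=\E\Big[\one_{\cH(x,t)\le a}\,G\Big(\Big(\frac{\cH(x+s^2y_i,t)-a}{s}\Big)_{i:\,y_i\ne0}\Big)\Big].
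\]
Differentiating in $a$ in the sense of distributions, we find that $\rho_G$ exists and
\begin{equation}
\label{eq:rho_G}
\rho_G=\int\Big(G^\flat(b)\,\partial_a+\frac1sG^\sharp(b)\Big)(P_b-F)\,\rd b .
\end{equation}
Since $P_b=F$ at $s=0$, Lemma \ref{lm:bounds} shows that $\rho_G$ is smooth up to $s=0$ and satisfies \eqref{eq:poly_bound}.

By \eqref{eq:taylor_P} and \eqref{eq:rules}, we have $\rho_G=-\sum_{d\le2}s^d[p^{(d)}]+O(s^3)$, where $p^{(d)}$ are the homogeneous parts of $p=\int(\mu G^\flat-G^\sharp)\kappa_b\,\rd b$. We claim that $p=g(\theta,\mu)$. Let $z=(B(y_i))_{i:\,y_i\ne0}$, and let $z-r$ denote the vector with $r$ subtracted from each coordinate. For $r\ge0$, the condition $M_b\le r$ means $b\ge z-r$. Therefore
\[
\int(\mu G^\flat-G^\sharp)(b)\int_0^{M_b}e^{\mu r}\,\rd r\,\rd b=-\int_0^\infty\frac{\rd}{\rd r}\big(e^{\mu r}G(z-r)\big)\,\rd r=G(z).
\]
For real $u,v$, the weight in \eqref{eq:kappa} gives $B$ the slope $-2u=\theta+\mu$ on $[y_1,0]$ and the slope $-2v=\theta-\mu$ on $[0,y_m]$. This proves the claim, and Lemma \ref{lm:taylor} gives (i).

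Now let $G$ be general. By the monotonicity in (L1), for $x<x'$,
\begin{equation}
\label{eq:sandwich}
\cL(-n,0;x',t)-\cL(-n,0;x,t)\le\cH(x',t)-\cH(x,t)\le\cL(n,0;x',t)-\cL(n,0;x,t).
\end{equation}
So (L3) gives, uniformly on $\cK$,
\begin{equation}
\label{eq:increments}
\prob\big(|\cH(x+s^2y_i,t)-\cH(x,t)|>sr\big)\le Ce^{-c(r-C\Lambda)_+^2}.
\end{equation}
Use the integer translates of a smooth bump function to write $G=\sum_{z\in\mathbb Z^{m-1}}G^z$, with $G^z$ supported near $z$. By \eqref{eq:rho_G} and Lemma \ref{lm:bounds}, $\|\rho_{G^z}\|_{(k)}\le C(\Lambda+|z|)^C$. By \eqref{eq:increments}, $\|\rho_{G^z}\|_{L^1}\le C(1+|z|)^Ce^{-c(|z|-C\Lambda)_+^2}$. Then \eqref{eq:interpolation} gives $\sum_z\|\rho_{G^z}\|_{(k)}\le C\Lambda^C$. This proves \eqref{eq:poly_bound} and allows us to sum the Taylor coefficients over $z$. The coefficients $g_{jk}$ of the functions $G^z$ add up to those of $G$ by dominated convergence, so (i) follows.
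\end{proof}

\begin{proof}[Proof of part (ii)]
Here $g=(2+(\theta-\mu)^2)/4$, so part (i) gives the terms up to $s^2$. It remains to compute the coefficient of $s^3$.

Write $\equiv$ for equality modulo linear combinations of the functions $\partial_a\partial^\beta F$ with $|\beta|\ge1$, whose integrals over $a$ vanish. By \eqref{eq:rules} and Lemma \ref{lm:taylor},
\[
[\mu u^2]\equiv[\mu v^2]\equiv0,\qquad[\mu uv]\equiv-[1,uv],\qquad\partial_x^2F=[\mu\theta^2]-2[1,uv]\equiv-4[1,uv].
\]
Set $\langle p\rangle=-\int[p]\,\rd a$ and $w=-\int[1,uv]\,\rd a$. We obtain
\begin{equation}
\label{eq:level4}
w=-\tfrac14\partial_x^2\fm,\qquad\langle\mu^3\rangle=2w,\qquad\langle v\mu^2\rangle=w,\qquad\langle v^2\mu\rangle=0 .
\end{equation}

Let $I_k(b)=\E[(B(1)-b)_+^k]/k!$ for $k\ge1$, and define $I_k$ for $k\le0$ by $I_k'=-I_{k-1}$. Thus $I_{-1}$ is the density of $B(1)$. For the points $0,1$ we have $\kappa_b=\sum_{k\ge0}\mu^kI_{k+1}(b+2v)$. Hence
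\begin{gather*}
\kappa_{00}=I_1,\qquad\kappa_{10}=-I_2,\qquad\kappa_{01}=I_2-2I_0,\qquad\kappa_{11}=2I_1-2I_3,\\
\kappa_b^{(3)}=\mu^3I_4-2v\mu^2I_2+2v^2\mu I_0-\tfrac43v^3I_{-2}.
\end{gather*}
The function $[v^3]$ is integrable in $a$, because the coefficient of $s^4$ in \eqref{eq:taylor_P} and all the other terms of that coefficient are integrable. By \eqref{eq:level4}, the coefficient of $s^4$ in $-\int(P_b-F)\,\rd a$ is $\gamma(b)w-\frac43I_{-2}(b)\langle v^3\rangle$, where
\[
\gamma=2I_4-2I_2-2I_1I_3+2I_1^2+I_2^2-2I_0I_2=-\Theta'+I_{-1}(4I_3-3I_5)
\]
and
\[
\Theta=2I_5-2I_3+I_2I_3-3I_1I_4+3I_0I_5+2I_1I_2-4I_0I_3 .
\]
As $b\to-\infty$, the function $I_k$ with $k\ge0$ agrees with the polynomial $\E(B(1)-b)^k/k!$ up to an error with Gaussian decay. Substituting these polynomials gives $\gamma\to-2$ and shows that the polynomial part of $\Theta$ is odd. Hence $\Theta=2b+o(1)$. Also, $\gamma''$ has Gaussian decay in both directions.

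For compactly supported $G$ we have $G^\sharp=-G''$. By \eqref{eq:rho_G}, the coefficient of $s^3$ in $\int\rho_G\,\rd a$ is
\[
w\int G\gamma''\,\rd b-\tfrac43\langle v^3\rangle\int GI_{-2}''\,\rd b .
\]
The decomposition $G=\sum G^z$ extends this to $G(b)=b^2/4$. The second integral then vanishes. The first one equals
\[
\frac12\int(\gamma+2\cdot\one_{b<0})\,\rd b=\frac12\int I_{-1}(4I_3-3I_5)\,\rd b=\frac12\Big(\frac{16\sqrt2}{3\sqrt\pi}-\frac{16\sqrt2}{5\sqrt\pi}\Big)=4\nu,
\]
where we used $\int I_{-1}I_k\,\rd b=2^{k/2}I_k(0)=2^{k/2-1}/\Gamma(1+k/2)$. Since $4\nu w=-\nu\partial_x^2\fm$, the proof is complete.
\end{proof}

\section{Fluctuations of the stationary KPZ fixed point}
\label{sec:stationary}

Let $\cF_0$ be a $\sigma$-algebra independent of $\cL$, with respect to which $B$ and a real random variable $h_0$ are measurable. In this section $\cH$ starts from $h_0+B$, and we call it a \emph{stationary solution}. Let $\cG_I$ be generated by the landscape in the time interval $I$, and let $\cF_t=\cF_0\vee\cG_{[0,t]}$. We write $\|\cdot\|_p$ for the norm in $L^p(\prob)$. Recall that convergence is \emph{stable} if it holds in distribution jointly with every random variable on the underlying space.

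\begin{prop}
\label{prop:stationary}
For each local observable $G$ there is $\sigma_G\ge0$ with the following property. Suppose $\Phi'\in C_c^\infty(\R)$ or $\Phi(h)=h$, and let $\varphi\in C_c^\infty(\R\times(0,\infty))$. Then $\sup_{\ep\le1}\|\xi_\ep(\varphi)\|_2<\infty$, and $\xi_\ep(\varphi)$ converges stably to $\sigma_G\int\varphi\,\Phi'(\cH)\,\rd\xi$, where $\xi$ is an independent white noise.
\end{prop}

We need four more known facts.
\begin{enumerate}
\item[(L4)] For each $t$, the process $\cH(\cdot,t)-\cH(0,t)$ has the law of $B$ \cite[Section 4.3]{MQR21}.
\item[(L5)] For a bounded interval $I$, consider the $\sigma$-algebra generated by $\cL(y,0;x,t)$ with $x,y\in I$ and $0<t\le T$. For two intervals at distance $d$, the strong mixing coefficient of these $\sigma$-algebras is at most $C_Te^{-c_Td^3}$ \cite[Section 3]{HP24}.
\item[(L6)] The landscape is a black noise: if $Z\in L^2(\cG_{[0,T]})$, then $\sum_j\Var(\E[Z|\cG_{I_j}])\to0$ along the dyadic partitions $(I_j)$ of $[0,T]$ \cite[Theorem 1.10 and Proposition 2.2]{HP24}.
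\item[(L7)] For $y<y'$, almost surely the function $x\mapsto\cL(y',0;x,1)-\cL(y,0;x,1)$ is locally constant outside a set of Lebesgue measure zero \cite{BGH21,GH23}.
\end{enumerate}
Until Section \ref{sec:gaussian} we take $h_0=0$. By (L2), $\cH(0,1)$ has all moments. The mean $\E\cH(0,t)$ is additive in $t$ by (L4), and proportional to $t^{1/3}$ by scaling. Hence it is zero.

\subsection{Localization and mixing}

Let $\cH^n$ start from the restriction of $B$ to $[-n,n]$. Fix $T\ge2$, and let $E_n$ be the event that $\cH^{n'}$ differs from $\cH$ somewhere on $[-2,2]\times(0,T]$ for some $n'\ge n$. Comparing the starting points $|y|\ge n$ with $y=x$ by means of (L2), we get
\begin{equation}
\label{eq:localization}
\prob(E_n)\le C_Te^{-c_Tn}.
\end{equation}

We say that a random variable $V$ is \emph{$(\ell,A)$-local} if $V=\sum_{n\ge1}V_n$, where $V_n$ is a function of $B|_{[-n\ell,n\ell]}$ and $\|V_n\|_4\le Ae^{-cn}$. We write $V(x)$ for $V$ evaluated at $B(x+\cdot)-B(x)$.

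\begin{lm}
\label{lm:local}
\begin{enumerate}[(i)]
\item The expansions of Proposition \ref{prop:expansion} hold for the conditional law of $\cH$ given $B$. The random functions $F-\vartheta$ and $\rho_G$ are $(1,C)$-local as random elements with the norm $\|\cdot\|_{(k)}$, for every $k$. The same therefore holds for the Taylor remainders, divided by $s^3$ and $s^4$ respectively.
\item If $V$ is centered and $(\ell,A)$-local, then for $\lambda\in\R$,
\[
\Big\|\int\psi(x)e^{\ri\lambda B(x)}V(x)\,\rd x\Big\|_2\le CA\ell^{1/2}\big(\|\psi\|_{L^2}+|\lambda|\|\psi\|_{L^1}\big).
\]
\item Suppose $Z$ is determined by $\cF_0$ and the restriction of $\cH$ to $[x-\ep,x+\ep]\times[0,T\ep^{3/2}]$. Suppose the same holds for $Z'$ with $x'$ in place of $x$. Then
\[
\E\,|\Cov(Z,Z'\,|\,\cF_0)|\le C_Te^{-c_T|x-x'|/\ep}\|Z\|_4\|Z'\|_4 .
\]
This remains true if $\cH$ is replaced by a pair of stationary solutions driven by the same landscape.
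\end{enumerate}
\end{lm}

\begin{proof}[Proof of Lemma \ref{lm:local}]
(i) Let $F^n$, $\rho_G^n$ and $\Lambda_n$ correspond to the initial condition of $\cH^n$. By \eqref{eq:increments}, (L2) and the Cauchy-Schwarz inequality, the $L^1$ norms of $\rho_G^{n+1}-\rho_G^n$ and $F^{n+1}-F^n$ are at most $C\Lambda_{n+1}^C\prob(E_n|B)^{1/2}$. By \eqref{eq:interpolation} and \eqref{eq:poly_bound}, their norms $\|\cdot\|_{(k)}$ are at most $C\Lambda_{n+1}^C\prob(E_n|B)^{1/4}$. This has $L^4(\prob)$ norm at most $Ce^{-cn}$ by \eqref{eq:localization}. So $F^n$ and $\rho_G^n$ converge with all their derivatives. The same Cauchy-Schwarz bound shows that the heights and the observables of $\cH^n$ converge in $L^1(\prob)$ to those of $\cH$, which identifies the limits.

(ii) We may assume that each $V_n$ is centered. In the integral with $V_n$, replacing $B(x)$ by $B(x-n\ell)$ costs at most $C|\lambda|(n\ell)^{1/2}\|V_n\|_4\|\psi\|_{L^1}$. The variables $e^{\ri\lambda B(x-n\ell)}V_n(x)$ at two points $x$ and $x'>x+2n\ell$ are orthogonal, because $V_n(x')$ is centered and independent of the increments to the left of $x'-n\ell$. So their integral has norm at most $C(n\ell)^{1/2}\|V_n\|_2\|\psi\|_{L^2}$. Now sum over $n$.

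(iii) By scaling we take $\ep=1$, and we may assume $n=\lfloor|x-x'|/3\rfloor\ge2$. Outside an event $E$ of probability at most $C_Te^{-c_Tn}$, the restrictions of $\cH$ to the two boxes agree with the solutions started from $B|_{[x-n,x+n]}$ and $B|_{[x'-n,x'+n]}$. By (L5), the conditional strong mixing coefficient of the two restrictions, given $\cF_0$, is at most $\alpha=C_Te^{-c_Tn}+C\prob(E|\cF_0)$. Davydov's inequality gives
\[
|\Cov(Z,Z'|\cF_0)|\le C\alpha^{1/2}\,\E[|Z|^4|\cF_0]^{1/4}\,\E[|Z'|^4|\cF_0]^{1/4},
\]
and we apply H\"older's inequality. For a pair of solutions we take the union of the exceptional events.
\end{proof}

\subsection{Variance of the remainder}

In this subsection $\Phi'(h)=e^{\ri\lambda h}$ and $\Phi(0)=0$, with $\lambda\in\R$. Let $\psi$ be a smooth function supported in a fixed bounded interval, with $\|\psi\|_{C^1}\le1$. The constants may depend on this interval, and they depend at most polynomially on $\lambda$. Set $\delta=\ep^{3/2}$.

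Let $\xi_\ep(\psi;t_1,t_2)$ be the value of $\xi_\ep$ on $\psi(x)\one_{[t_1,t_2]}(t)$. It is well defined because $\partial_t\Phi(\cH)$ integrates to an increment. Adding a constant to $\cH$ multiplies $\xi_\ep$ by a number of modulus one. So, by (L4) and the Markov property, the estimates below also hold for any $h_0$ and for time intervals starting at any $t_1\ge0$.

Define
\begin{equation}
\label{eq:def_S}
S_\ep(x,t)=\int_0^t\big(G_\ep(x,t')-g_{00}\big)\,\rd t'-4\ep g_{20}\big(\cH(x,t)-\cH(x,0)\big).
\end{equation}
For $t\le T\delta$, scaling gives $\|\cH(x,t)-B(x)\|_p\le C_T\ep^{1/2}$. We expand $\Phi(\cH)$ and $\Phi'(\cH)$ around $B(x)$ in \eqref{eq:main}, and move the spatial derivatives onto $\psi$. For $t\le T\delta$ this gives
\begin{equation}
\label{eq:block}
\begin{gathered}
\xi_\ep(\psi;0,t)=\ep^{-5/4}\int\Big(\psi(x)e^{\ri\lambda B(x)}S_\ep(x,t)+\psi(x)A_1(x)+\psi'(x)A_2(x)\Big)\rd x,\\
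\|S_\ep(x,t)\|_p\le C_T\ep^{3/2},\qquad\|A_1(x)\|_p+\|A_2(x)\|_p\le C_T\ep^2 .
\end{gathered}
\end{equation}
Here $A_2=\int_0^t(\ep^{1/2}g_{10}\Phi(\cH)+\ep g_{11}\Phi'(\cH))\,\rd t'$, and $A_1$ consists of the two Taylor remainders and the terms with $\Phi''(\cH)$ and $\Phi'''(\cH)$. Lemma \ref{lm:local}(iii) applies to each of $S_\ep$, $A_1$ and $A_2$.

\begin{lm}
\label{lm:variance}
We have
\begin{align}
\|\xi_\ep(\psi;0,t)\|_2&\le C(t+\delta)^{1/2},&&t\ge0,\label{eq:variance}\\
\|\E[\xi_\ep(\psi;0,t)|\cF_0]\|_2&\le C\delta^{1/6}t^{1/3},&&t\ge\delta/2.\label{eq:drift}
\end{align}
\end{lm}

\begin{proof}[Proof of Lemma \ref{lm:variance}]
We first check that, for $t\le T\delta$, the centered variable $\E[S_\ep(0,t)|\cF_0]$ is $(\ep,C_T\ep^{3/2})$-local. By scaling let $\ep=1$. Resample the increments of $B$ outside $[-n,n]$ and keep the landscape. By \eqref{eq:localization}, this changes $S_1(0,t)$ with probability at most $C_Te^{-c_Tn}$. By H\"older's inequality, the conditional means of $S_1(0,t)$ given $B$ and given $B|_{[-n,n]}$ are exponentially close in $L^4$. This is the required locality.

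Let $t\le\delta$. In \eqref{eq:block}, apply Lemma \ref{lm:local}(ii) to $\E[S_\ep|\cF_0]$, Lemma \ref{lm:local}(iii) to $S_\ep-\E[S_\ep|\cF_0]$, and the triangle inequality to $A_1$ and $A_2$. Each contribution is at most $C\ep^{-5/4}\ep^2=C\delta^{1/2}$. This proves both estimates for $t\le\delta$.

Next let $r\ge\delta$ and $[t_1,t_2]\subset[r,2r]$. Put $s=\ep^{1/2}r^{-1/3}\le1$. The expansion \eqref{eq:main} is covariant under the $1:2:3$ scaling. Apply Lemma \ref{lm:local}(i) to the stationary solution $(x',t')\mapsto r^{-1/3}(\cH(x+r^{2/3}x',rt')-B(x))$, and let $s^3\varrho_x$ be its remainder in Proposition \ref{prop:expansion}(i). Using \eqref{eq:mean_O} and $\ep^{-5/4}s^3r=\delta^{1/6}$, we get
\[
\E[\xi_\ep(\psi;t_1,t_2)|\cF_0]=\delta^{1/6}\int\rd x\,\psi(x)e^{\ri\lambda B(x)}\int_{t_1/r}^{t_2/r}\rd t'\int\rd a\,e^{\ri\lambda r^{1/3}a}\varrho_x(a;s,0,t').
\]
Replacing $e^{\ri\lambda r^{1/3}a}$ by $1$ costs at most $C\delta^{1/6}r^{1/3}$. The inner double integral then becomes $V(x)$ for an $(r^{2/3},C)$-local variable $V$ which does not depend on $\lambda$. It is centered, because $\xi_\ep$ is centered when $\lambda=0$. By Lemma \ref{lm:local}(ii), the whole expression has norm at most $C\delta^{1/6}r^{1/3}$. Summing over $r=\delta,2\delta,4\delta,\ldots$ proves \eqref{eq:drift}.

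Finally we use the doubling argument of \cite{PU05}. Let $R(t)=\xi_\ep(\psi;0,t)$. Then
\[
\|R(2t)\|_2^2=2\|R(t)\|_2^2+2\,\mathrm{Re}\,\E\big[\,\overline{R(t)}\ \E[R(2t)-R(t)|\cF_t]\big],
\]
and therefore
\begin{equation}
\label{eq:doubling}
\left|\frac{\|R(2t)\|_2}{\sqrt{2t}}-\frac{\|R(t)\|_2}{\sqrt t}\right|\le\frac{\|\E[R(t)|\cF_0]\|_2}{\sqrt t}.
\end{equation}
By \eqref{eq:drift} the right side is at most $C(\delta/t)^{1/6}$, which is summable over dyadic scales. Given $t>\delta$, we halve it until it lies in $[\delta/2,\delta]$. This proves \eqref{eq:variance}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:stationary}}
\label{sec:gaussian}

We have $\xi_\ep(\varphi)=-\int\xi_\ep(\partial_t\varphi(\cdot,t);0,t)\,\rd t$. Since $\xi_\ep$ is linear in $\Phi'$, the $L^2$ bound in the proposition follows from \eqref{eq:variance} and the Fourier representation of $\Phi'$.

For the convergence we approximate $\xi_\ep$ by martingales. Fix $T\ge2$ and let $t_k=kT\delta$. Let $S^{(k)}(x)$ be the variable \eqref{eq:def_S} for the time interval $[t_k,t_{k+1}]$. For an adapted field $\eta$ supported in a bounded set, define
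\begin{equation}
M_\ep^T(\eta)=\ep^{-5/4}\sum_{k\ge0}\int\eta(x,t_k)\Big(S^{(k)}(x)-\E[S^{(k)}(x)|\cF_{t_k}]\Big)\rd x .
\end{equation}
The summands are orthogonal, so Lemma \ref{lm:local}(iii) gives
\begin{equation}
\label{eq:isometry}
\|M_\ep^T(\eta)\|_2^2\le C_T\,\delta\sum_k\int\|\eta(x,t_k)\|_8^2\,\rd x .
\end{equation}

\begin{lm}
\label{lm:martingale}
For $\Phi$ and $\varphi$ as in Proposition \ref{prop:stationary},
\[
\limsup_{\ep\to0}\|\xi_\ep(\varphi)-M_\ep^T(\varphi\,\Phi'(\cH))\|_2\le CT^{-1/6},
\]
where $C$ does not depend on $T$.
\end{lm}

\begin{proof}[Proof of Lemma \ref{lm:martingale}]
It suffices to take $\Phi'(h)=e^{\ri\lambda h}$, since all the bounds are polynomial in $\lambda$. We make three replacements.

First, replace $\varphi(\cdot,t)$ by $\varphi(\cdot,t_k)$ on $[t_k,t_{k+1}]$. The error is $\sum_k\int_{t_k}^{t_{k+1}}\xi_\ep(\partial_t\varphi(\cdot,t);t,t_{k+1})\,\rd t$. Its norm is at most $C_T\delta^{1/2}$ by \eqref{eq:variance}.

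Second, subtract from the $k$-th term its conditional mean given $\cF_{t_k}$. To bound the error, let $R_N(\psi)=\sum_{k<N}\E[\xi_\ep(\psi;t_k,t_{k+1})|\cF_{t_k}]$. By \eqref{eq:drift}, $\|R_1\|_2\le CT^{-1/6}t_1^{1/2}$ and $\|\E[R_N|\cF_0]\|_2\le C(NT)^{-1/6}t_N^{1/2}$. The inequality \eqref{eq:doubling} applies to $R_N$ as well, and gives $\|R_N\|_2\le CT^{-1/6}t_N^{1/2}$ when $N$ is a power of two. The binary expansion of $N$ extends this to all $N$. The error is $-\int R_{\lceil t/t_1\rceil}(\partial_t\varphi(\cdot,t))\,\rd t$, so its norm is at most $CT^{-1/6}$ once $T\delta\le1$.

Third, drop $A_1$ and $A_2$ from \eqref{eq:block} in each term. After the second step they contribute $O(\ep^{-3/2})$ orthogonal terms, each of norm at most $C_T\ep^{-5/4}\ep^2\ep^{1/2}$ by Lemma \ref{lm:local}(iii). So the error is at most $C_T\ep^{1/2}$. What remains is $M_\ep^T(\varphi\,\Phi'(\cH))$.
\end{proof}

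Set
\begin{equation}
\label{eq:sigma_T}
c_T(x,x')=\Cov\big(S_1(x,T),S_1(x',T)\,\big|\,B\big),\qquad\sigma_T^2=\frac1T\int\E\,c_T(0,z)\,\rd z .
\end{equation}
By Lemma \ref{lm:local}(iii), $\E|c_T(0,z)|$ decays exponentially in $|z|$.

\begin{lm}
\label{lm:stable}
Let $\eta$ be a deterministic real linear combination of indicators of bounded rectangles in $\R\times[0,\infty)$. Then $\|M_\ep^T(\eta)\|_2\to\sigma_T\|\eta\|_{L^2}$, and $\exp(\ri M_\ep^T(\eta))$ converges weakly in $L^2(\prob)$ to the constant $\exp(-\sigma_T^2\|\eta\|_{L^2}^2/2)$.
\end{lm}

\begin{proof}[Proof of Lemma \ref{lm:stable}]
By (L4) and scaling, the conditional variance of the $k$-th summand of $M_\ep^T(\eta)$ has the law of
\[
\delta\int\rd z\ \ep\int\eta(\ep x,t_k)\,\eta(\ep x+\ep z,t_k)\,c_T(x,x+z)\,\rd x .
\]
The increments of $B$ are ergodic under shifts. By the mean ergodic theorem and dominated convergence in $z$, this expression equals $T\delta(\sigma_T^2\|\eta(\cdot,t_k)\|_{L^2}^2+o(1))$ in $L^1(\prob)$. The convergence is uniform in $k$, since only finitely many functions $\eta(\cdot,t_k)$ occur. So the sum of the conditional variances tends to $\sigma_T^2\|\eta\|_{L^2}^2$ in $L^1$, which proves the first claim.

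Each summand has $L^8$ norm at most $C_T\ep^{1/4}$, so the sum of the eighth moments is $O(\ep^{1/2})$. By the martingale central limit theorem \cite{HH80}, $M_\ep^T(\eta)$ converges in distribution to a centered Gaussian with variance $\sigma_T^2\|\eta\|_{L^2}^2$. It remains to show that every weak limit point of $\exp(\ri M_\ep^T(\eta))$ is constant.

For an interval $I=[t,t']$, let $U_\ep(I)$ be the part of the sum with $[t_k,t_{k+1}]\subset I$. We claim that $U_\ep(I)$ is asymptotically $\cG_I$-measurable. Let $\cH'$ be the solution started at time $t$ from an independent Brownian motion $B'$ and driven by the same landscape. Define $U_\ep'(I)$ and $S'^{(k)}$ from $\cH'$. By Lemma \ref{lm:local}(iii) for the pair $(\cH,\cH')$, H\"older's inequality and translation invariance,
\begin{equation}
\label{eq:forget}
\|U_\ep(I)-U_\ep'(I)\|_2^2\le C_T\,\delta\sum_{k:\,[t_k,t_{k+1}]\subset I}\prob\big(S^{(k)}(0)\ne S'^{(k)}(0)\big)^{1/4}.
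\end{equation}
Let $\pi(r)$ be the probability that $\cH(\cdot,t+1)-\cH'(\cdot,t+1)$ is not constant on $[-r,r]$. By \eqref{eq:localization} and scaling, the probability in \eqref{eq:forget} is at most $C_Te^{-c_Tn}+\pi(n\ep(t_k-t)^{-2/3})$ for every $n$ and $t_k>t$.

On a bounded spatial interval, both $\cH(\cdot,t+1)$ and $\cH'(\cdot,t+1)$ satisfy the time-shifted version of \eqref{eq:sandwich} for some random integer $n$. By (L7), the two bounds in \eqref{eq:sandwich} coincide near almost every point. So the difference of the two solutions is locally constant almost everywhere, and stationarity in $x$ gives $\pi(0+)=0$. Therefore \eqref{eq:forget} tends to zero. After averaging over $B'$, we see that $e^{\ri U_\ep(I)}$ is within $o(1)$ in $L^2$ of a $\cG_I$-measurable variable of modulus at most one. This is the claim.

Take $t_*$ such that $\eta$ vanishes after the time $t_*$. Pass to a subsequence along which $e^{\ri U_\ep(I)}$ converges weakly to some $Z(I)$ for every dyadic subinterval $I$ of $[0,t_*]$. Each $Z(I)$ is $\cG_I$-measurable, and it has nonzero mean by the central limit theorem above. Let $Z=Z([0,t_*])$, and let $(I_j)$ be a dyadic partition. The finitely many summands that straddle an endpoint are negligible, and the $\cG_{I_j}$ are independent. Hence $Z=\prod_jZ(I_j)$. With $v_j=\Var Z(I_j)/|\E Z(I_j)|^2$, we have
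\[
\sum_j\Var\big(\E[Z|\cG_{I_j}]\big)=|\E Z|^2\sum_jv_j,\qquad\E|Z|^2=|\E Z|^2\prod_j(1+v_j).
\]
By (L6), $\sum_jv_j\to0$ as the partition is refined. So $\E|Z|^2=|\E Z|^2$, and $Z$ is constant.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stationary}]
By Lemma \ref{lm:stable}, the values of $M_\ep^T$ on finitely many rectangles converge jointly and stably to those of $\sigma_T\xi$, with $\xi$ an independent white noise. Approximate $\eta=\varphi\,\Phi'(\cH)$ on a fine grid by its value at the lower left corner of each cell. The approximation is adapted, and it converges to $\eta$ in $L^8(\prob)$ uniformly in $(x,t)$. By \eqref{eq:isometry}, $M_\ep^T(\eta)$ converges stably to $\sigma_T\int\eta\,\rd\xi$.

The same approximation gives $\|M_\ep^T(\varphi)\|_2\to\sigma_T\|\varphi\|_{L^2}$. Lemma \ref{lm:martingale} with $\Phi(h)=h$ then shows that $|\sigma_T-\sigma_{T'}|\le C(T^{-1/6}+T'^{-1/6})$. Hence
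\begin{equation}
\label{eq:sigma_G}
\sigma_G=\lim_{T\to\infty}\sigma_T
\end{equation}
exists. Letting $T\to\infty$ in Lemma \ref{lm:martingale} completes the proof.
\end{proof}

\section{Proofs of the main theorems}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main} using Proposition \ref{prop:stationary}}
\label{sec:transfer}

We use the theorem of \cite{SV21}: for every initial condition and $t_0>0$, the law of $\cH(\cdot,t_0)-\cH(0,t_0)$ on $[-n,n]$ is absolutely continuous with respect to that of $B$. The way we apply it follows the transfer principle of \cite{Dau24}.

Choose $t_0>0$ and a compact set $K\subset\R\times(t_0,\infty)$ which contains all points within horizontal distance $1$ of the support of $\varphi$. Since $\cH$ is almost surely bounded on $K$, we may assume $\Phi'\in C_c^\infty(\R)$. Let $B'$ be an independent two-sided Brownian motion. Define
\[
f_n(y)=\cH(y,t_0)\quad\text{for }|y|\le n,\qquad f_n(y)=\cH(\pm n,t_0)+B'(y\mp n)\quad\text{for }\pm y>n,
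\]
and let $\cH_n$ be the solution started from $f_n$ at time $t_0$. By (L2), $\cH(\cdot,t_0)$ and all the $f_n$ are bounded above by $\mathfrak C(1+|y|)$, with one random constant $\mathfrak C$. By (L2) again, the maximizers that define $\cH$ and $\cH_n$ on $K$ from time $t_0$ lie in a random bounded interval which does not depend on $n$. So almost surely $\cH_n=\cH$ on $K$ for all large $n$. It therefore suffices to prove the stable convergence for each $\cH_n$.

The law of $f_n-f_n(0)$ has a density with respect to the law of $B$. Define a new probability measure as follows. The profile $f_n-f_n(0)$ has the law of $B$. Given the profile, the landscape before time $t_0$ keeps its conditional law, which we choose arbitrarily where the density vanishes. The landscape after $t_0$ is independent of both. Under this measure $\cH_n$ is a stationary solution with $h_0=\cH(0,t_0)$, so Proposition \ref{prop:stationary} applies. The original measure is absolutely continuous with respect to the new one, and stable convergence is preserved under such a change. \qed

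\subsection{Proof of Theorem \ref{thm:ito}}

Take the points $-1/2,0,1/2$ and $G(z,z')=(z'-z)^2/4$. Then $g(\theta,\mu)=1/2+\theta^2/4$ and $G_\ep=1/2+\ep Q_\ep$. So the left side of \eqref{eq:ito_error} is $\xi_\ep$. Theorem \ref{thm:main} gives \eqref{eq:ito_error} with $\sigma=\sigma_G$, and hence the convergence in probability in \eqref{eq:ito}. In the stationary case, the $L^2$ bound of Proposition \ref{prop:stationary} and the Borel-Cantelli lemma give the almost sure convergence along $\ep=2^{-j}$. The argument of Section \ref{sec:transfer} carries it over to every $f$ and $\Phi$.

\bigskip

It remains to prove that $\sigma>0$. We show that the time-integrated remainder has a covariance of order $\nu T$ with the height increment over the time $T$, and that this is too large to be compatible with $\sigma=0$.

Take the stationary solution with $h_0=0$, and $\Phi(h)=h$. Shifting $Q_\ep$ by $\ep/2$ does not change the limit of $\xi_\ep(\varphi)$. So we may use the observable of Proposition \ref{prop:expansion}(ii). Set $\ep=1$, let $T$ be a power of two, and write
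\[
J_T(x)=\cH(x,T)-B(x),\qquad S_T(x)=S_1(x,T)=\int_0^T\Big(G_1(x,t)-\frac12\Big)\rd t-J_T(x).
\]
Fix $\psi\in C_c^\infty(\R)$ with $\int\psi=0$ and $\|\psi\|_{L^2}=1$. Let $\psi_N=\psi(\cdot/N)$, and write $V(\psi_N)=\int V\psi_N\,\rd x$ for a field $V$. If $V$ is stationary and centered, with integrable covariance, set
\[
\|V\|_*^2=\int\Cov(V(0),V(x))\,\rd x=\lim_{N\to\infty}N^{-1}\|V(\psi_N)\|_2^2 .
\]
The fields $S_T$ and $J_T$ and their conditional means have integrable covariances, by Lemma \ref{lm:local}(iii) and the first paragraph of the proof of Lemma \ref{lm:variance}. By scaling, $\|J_T\|_*=T^{2/3}\|J_1\|_*$.

Apply Proposition \ref{prop:expansion}(ii) and Lemma \ref{lm:local}(i) on each time interval $[r,2r]$, for $r=1,2,4,\ldots,T/2$, with $s=r^{-1/3}$. This gives
\begin{equation}
\label{eq:viscous}
\E[S_T|\cF_0]=-\nu\,\partial_x^2\big((T-1)B+j_T\big)+V_0+\sum_rV_r .
\end{equation}
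Here $j_T=\int_1^T\E[J_t|\cF_0]\,\rd t$ is a stationary field with finite variance. The term $V_0$ comes from the interval $[0,1]$ and is $(1,C)$-local, and $V_r$ is $(r^{2/3},Cr^{-1/3})$-local. All these fields are centered. The norms of $B(\psi_N'')$ and $j_T(\psi_N'')$ are $O(N^{-1/2})$ and $O(N^{-1})$ respectively. So Lemma \ref{lm:local}(ii) gives
\begin{equation}
\label{eq:log}
\|\E[S_T|\cF_0]\|_*\le C\log(2T).
\end{equation}

Suppose that $\sigma=0$. Since $\|S_T\|_*^2=T\sigma_T^2+\|\E[S_T|\cF_0]\|_*^2$, it follows from \eqref{eq:sigma_G} and \eqref{eq:log} that $T^{-1/2}\|S_T\|_*\to0$. Apply \eqref{eq:doubling} with $\psi_N$, let $N\to\infty$, and sum over the scales $T,2T,4T,\ldots$. By \eqref{eq:log} we obtain
\begin{equation}
\label{eq:small}
\|S_T\|_*\le C\log(2T).
\end{equation}

We now bound $\|S_T\|_*$ from below. Let $\Psi_N$ be the compactly supported primitive of $\psi_N$, so that $B(\psi_N)=-\int\Psi_N\,\rd B$. Then
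\[
\E[B(\psi_N'')B(\psi_N)]=2\int\psi_N'\Psi_N\,\rd x=-2N,\qquad\E[j_T(\psi_N'')B(\psi_N)]=O(N^{1/2}).
\]
Suppose $V$ is a function of $B|_{[-R,R]}$, and let $\int k\,\rd B$ be its projection on the first Wiener chaos. Then $k$ is supported in $[-R,R]$. Since $\int\psi_N\Psi_N\,\rd x=0$, we have
\[
\big|\E[V(\psi_N)B(\psi_N)]\big|=2\Big|\int k(z)\int\psi_N(x)\big(\Psi_N(x+z)-\Psi_N(x)\big)\,\rd x\,\rd z\Big|\le2N\int|zk(z)|\,\rd z\le CNR^{3/2}\|V\|_2 .
\]
So an $(\ell,A)$-local variable contributes at most $CNA\ell^{3/2}$. By \eqref{eq:viscous},
\begin{equation}
\label{eq:response}
\liminf_{N\to\infty}N^{-1}\E[S_T(\psi_N)B(\psi_N)]\ge2\nu T-CT^{2/3}.
\end{equation}

Finally we use time reversal. The field $\cH(0,T)-\cH(x,T-t)$, $0\le t\le T$, has the same law as $\cH$. Indeed, the height function of stationary TASEP with density $1/2$ has this symmetry, and its finite-dimensional distributions converge to those of $\cH$ by \cite{MQR21}. The reversal leaves $S_T$ unchanged, and maps $B(\psi_N)$ to $-\cH(\cdot,T)(\psi_N)$. Hence
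\[
\E[S_T(\psi_N)J_T(\psi_N)]=-2\,\E[S_T(\psi_N)B(\psi_N)].
\]
By \eqref{eq:response}, the Cauchy-Schwarz inequality and \eqref{eq:small},
\[
4\nu T-CT^{2/3}\le\|S_T\|_*\|J_T\|_*\le CT^{2/3}\log(2T).
\]
This is false for large $T$, because $\nu>0$. Therefore $\sigma>0$. \qed

\end{document}
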